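# Tight Bounds for Computing Accurate Coresets from Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Accurate coresets for least-mean-squares (LMS) solvers rest on one task: given $n$ points in $\mathbb R^d$, select $d+1$ of them whose convex hull contains the mean. Maalouf, Jubran and Feldman (2019) solve it by fusing sketches with coresets. Their algorithm sees the input only through $O(d\log(n/d))$ cluster sums, or $O(rd(n/d)^{1/r})$ sums when it is limited to $r$ rounds.

We prove that this entire trade-off is optimal, up to an absolute constant, among all deterministic algorithms that see the input through linear combinations of its points. The coefficients may be arbitrary reals, computation is free, and the output need only contain the mean in its linear span. Earlier lower bounds of this kind are one-dimensional and miss the factor $d$.

Randomization does improve the trade-off. Two rounds and $(d+\log n)\,\mathrm{polylog}(d)$ sketches suffice for an exact answer, whereas two deterministic rounds require $\Theta(\sqrt{nd})$.

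As applications, we obtain tight bounds for covariance coresets made of blocks of rows, and show that allowing any relative error below $1$ does not help.

## 1 Introduction and Motivation

Linear, Ridge and Lasso regression depend on their data only through a covariance matrix, which is a sum of $n$ outer products. By Caratheodory's Theorem [3], a few of these terms can be reweighted to give the same sum. Maalouf, Jubran and Feldman [10] made this practical with a *booster*. It splits the points into clusters, applies the theorem to the cluster means, and recurses on the $d+1$ clusters that survive.

Every access of the booster to points $p_1,\dots,p_n\in\mathbb R^d$ is a *sketch*, that is, a linear combination $\sum_i v_ip_i$. The number of sketches is the natural cost when the points cannot be stored. In a stream of additive updates, a round of sketches is a pass, and the sketches are its memory. If the input matrix is a sum of matrices held by different machines, sketches are the messages. If the matrix is implicit, they are matrix-vector products.

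The booster uses only indicator vectors of nested clusters. Since each sketch returns $d$ real numbers, one might expect to gain from overlapping clusters, signs, or the algebraic coefficients of sparse recovery. We show that none of these helps a deterministic algorithm.

### 1.1 Related work

**Caratheodory sets.** The recursion on cluster means also appears, under the name recombination, in the earlier work of Litterer and Lyons [9]. Neither [9] nor [10] bounds the number of sketches from below. Hayakawa, Lyons and Oberhauser [7] study when a random sample contains the mean in its convex hull.

**Lower bounds for linear queries.** Our model is the one-sided matrix-vector model of Sun, Woodruff, Yang and Zhang [13]. The closest result is by Assadi, Chakrabarty and Khanna [2]. They prove that a deterministic $r$-round algorithm that finds a nonzero entry of a nonnegative vector makes at least $n^{1/r}-1$ linear queries in some round. Chakrabarti and Stoeckl [4] study Boolean vectors. A Caratheodory set of a nonzero nonnegative vector contains a nonzero entry, so [2] essentially settles our problem for $d=1$.

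**Why copies are not hard.** The factor $d$ cannot be obtained by placing $d$ one-dimensional instances on the $d$ axes. One sketch then answers a separate query to every instance, so all of them are solved for the price of one. A hard input must mix its directions in a way that depends on the queries.

**Randomized sketches.** Our algorithm builds on Lewis weights [8, 5], on sampling by random rescaling [1], and on the subspace test of the MUSIC method [12]. Munteanu and Omlor [11] use random rescaling to sample rows from a stream of updates and obtain approximate coresets. Here the coreset must be exact.

### 1.2 Our contribution

*Can better sketches speed up the fusion of sketches and coresets?* Our results are:

(i) A deterministic lower bound that matches the booster for every dimension, number of rounds, and coreset size up to a constant fraction of $n$; see Theorems 4 and 5.

(ii) A randomized two-round algorithm that returns an exact Caratheodory set. For $n\le 2^d$, its number of sketches is optimal up to $\mathrm{polylog}(d)$ factors; see Theorem 8.

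(iii) Extensions of (i) to covariance coresets of blocks and to approximate coresets, for coefficients from any finite set, such as the floating point numbers; see Corollaries 9 and 10.

These bounds count sketches. They do not claim that the arithmetic running time in [10] is optimal.

### 1.3 Novel approach: Sketches meet densities

The lower bound is proved by an adversary that keeps the sum of the points outside the span of what is known about any small subset. Answering zero whenever possible fails, because binary search then traps the sum. Answering generically also fails, because any $d$ points then span the sum. The adversary combines the two rules.

**Step I:** Distribute the dimension of the space of queries among the $n$ indices as evenly as that space allows. This gives each index a *density*, which never decreases.

**Step II:** Answer queries supported on indices above a density threshold without introducing new directions, at every density level simultaneously.

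**Step III:** Answer the remaining queries generically.

**Step IV:** Raise the threshold so that the indices above it expose at most $d/2$ directions. A potential function shows that $k$ sketches raise it by an amortized factor of $1+O(k/d)$.

**Step V:** Trace a supposed small representation of the sum backwards in time. It must have existed before the first query, which is impossible.

**Paper organization.** Section 2 defines the model and the densities. Section 3 gives the lower bound, Section 4 the randomized algorithm, and Section 5 the applications. Section 6 lists open problems. The proofs are in the Appendix.

## 2 Notation and Preliminaries

Let $[n]=\{1,\dots,n\}$, let $\mathbf 1\in\mathbb R^n$ be the all-ones vector, and write $x(S)=\sum_{i\in S}x_i$. The input is a matrix $P\in\mathbb R^{n\times d}$ with rows $p_1,\dots,p_n$, not necessarily distinct, and mean $\mu$.

**Definition 1 (Accurate coreset).** An *accurate coreset* is a set $S\subseteq[n]$ with weights $w_i\ge0$ such that $\sum_{i\in S}w_i=1$ and $\sum_{i\in S}w_ip_i=\mu$. It is a *Caratheodory set* if $|S|\le d+1$.

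**Definition 2 (Sketching algorithm).** In round $j$, a *sketching algorithm* chooses $k_j$ vectors $v\in\mathbb R^n$ and receives $P^Tv$ for each. Both $k_j$ and the vectors may depend on earlier rounds. The algorithm has no other access to $P$, and halts on every input. We denote by $Q_r(n,d,s)$ the smallest worst-case number of sketches with which a deterministic algorithm finds an accurate coreset of size at most $s$ in at most $r$ rounds.

For a subspace $V\subseteq\mathbb R^n$, let $V[S]$ be the subspace of its vectors that vanish outside $S$. The next lemma is a form of Fujishige's lexicographically optimal base [6]. Appendix A proves it for completeness.

**Lemma 3 (Densities).** Every subspace $V\subseteq\mathbb R^n$ has a vector of *densities* $x\in[0,1]^n$ such that:

(a) $\dim V[S]\le x(S)$ for every $S\subseteq[n]$.

(b) Equality holds for $S=[n]$ and for every level set $L(\theta)=\{i: x_i>\theta\}$, $\theta\ge0$.

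(c) If $V\subseteq V'$, their densities satisfy $x_i\le x_i'$ for every $i$.

In particular, adding $k$ dimensions to $V$ raises the densities by a total of $k$.

A *state* is a subspace $V$ with a linear map $\phi:V\to\mathbb R^d$. It records the span of the queries and their answers. For $\theta>0$ define

$$\rho(\theta)=\dim\phi(V[L(\theta)]),\qquad \Gamma(\theta)=\int_\theta^\infty\rho(t)\,\frac{dt}{t}.$$

The function $\rho$ is nonincreasing, right-continuous, and zero for $\theta\ge1$. By Lemma 3, $\dim V[S\cup L(\theta)]-\dim V[L(\theta)]\le x(S\setminus L(\theta))$. Hence, for every $S$ and $\theta$,

$$\dim\phi(V[S])\;\le\;\rho(\theta)+x(S\setminus L(\theta))\;\le\;\rho(\theta)+\theta\,|S\setminus L(\theta)|.\tag{1}$$

Primed symbols refer to a state $(V',\phi')$.

## 3 Optimality of the Caratheodory Booster

Our main theorem applies to a task that is easier than computing a coreset: the algorithm need not return weights, and negative weights are allowed.

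**Theorem 4 (Lower bound).** Let $n,d,s\ge1$. Suppose that a deterministic sketching algorithm always returns a set $S$ with $|S|\le s$ and $\mu\in\operatorname{span}\{p_i:i\in S\}$. Then on some input its round sizes satisfy

$$\prod_j\Big(1+\frac{180\,k_j}{d}\Big)\;\ge\;\frac{n}{33\,s}.\tag{2}$$

**Theorem 5 (Tight trade-off).** Let $d+1\le s\le n/33^2$ and $r\ge1$. With absolute constants,

$$Q_r(n,d,s)=\begin{cases}\Theta\big(rd\,(n/s)^{1/r}\big)&\text{if } r\le\ln(n/s),\\[2pt] \Theta\big(d\log(n/s)\big)&\text{otherwise.}\end{cases}$$

The upper bound is attained by the booster of [10], stopped when at most $s$ points remain.

*Proof.* Both theorems are proved in Appendix B.3. ∎

### 3.1 The adversary

Fix $b=(1,0,\dots,0)\in\mathbb R^d$, which will be the sum of the points. The following lemma carries out Steps II and III.

**Lemma 6 (Answering one round).** Let $(V,\phi)$ be a state, let $V'\supseteq V$ with $k=\dim V'-\dim V$, and let $\tau>0$. There is a linear extension $\phi'$ of $\phi$ to $V'$ such that:

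(i) $\phi'(V'[L'(\theta)])=\phi(V[L'(\theta)])$ for every $\theta\ge\tau$.

(ii) If $E\supseteq L'(\tau)$, $b\in\phi'(V'[E])$ and $\phi'(V'[E])\ne\mathbb R^d$, then $b\in\phi(V[E])$.

(iii) $\Gamma'(\tau)\le\Gamma(\tau/\lambda)+k/\lambda$ for every $\lambda\ge1$.

*Proof.* See Appendix B.1. ∎

Algorithm 1 groups the rounds into *phases* and uses one threshold per phase. A *heavy* phase is a single large round, and a *light* phase is a run of small rounds.

> **Algorithm 1: ADVERSARY**$(n,d)$
>
> **Input:** Rounds of vectors in $\mathbb R^n$, one round at a time.
> **Output:** An answer in $\mathbb R^d$ for each vector.
>
> Set $m:=d/6$, $\tau:=d/n$, $V:=\operatorname{span}\{\mathbf 1\}$ and $\phi(\mathbf 1):=b$. For every round:
>
> 1. Let $V'$ be the span of $V$ and the new vectors, and let $k:=\dim V'-\dim V$. If $k=0$, answer by $\phi$ and skip Lines 2–4.
> 2. Add the round to the current phase if that phase is light and the sum of $k$ over its rounds, including this one, is at most $m$. Otherwise open a new phase, which is heavy if $k>m$ and light if $k\le m$.
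> 3. If a phase was opened, set $K:=\max\{k,m\}$ and $\sigma:=\min\{\theta\ge\tau:\rho(\theta)\le m\}$. Then set $\tau:=(1+K/m)\,\sigma$.
> 4. Extend $\phi$ to $V'$ by Lemma 6 with threshold $\tau$. Set $V:=V'$ and answer by $\phi$.

**Theorem 7.** Suppose that Algorithm 1 has answered rounds with dimension increments $k_1,k_2,\dots$. Let $S\subseteq[n]$ satisfy $33\,|S|\prod_j(1+180k_j/d)<n$. Then some input agrees with all the answers, has $\sum_ip_i=b$, and satisfies $b\notin\operatorname{span}\{p_i:i\in S\}$.

*Proof.* See Appendix B.2. ∎

## 4 Randomized Caratheodory Set

Algorithm 2 rescales the centered points at random and repeatedly removes rows of high leverage. The *leverage* of a row $y_i$ of a matrix $Y$ is $y_i^T(Y^TY)^+y_i$. With constant probability, the removed points contain the mean in their convex hull. All removals are computed from a single round of sketches. Below, $C$ is a sufficiently large absolute constant.

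> **Algorithm 2: TWO-ROUND-CARATHEODORY**$(P)$
>
> **Input:** Sketching access to $P\in\mathbb R^{n\times d}$.
> **Output:** A Caratheodory set, or "failure".
>
> 1. Set $\beta:=C\ln(2d)$, $\varepsilon:=1/(24\beta)$, $t:=\lceil\log_2(200d\beta)\rceil$, $h:=\lceil 3dt/\varepsilon\rceil$ and $k:=\lceil C(d+\ln n)/\varepsilon\rceil$.
> 2. Draw independent uniform $\xi_{i,1},\xi_{i,2}\in(0,1]$ and let $\xi_i:=\min\{\xi_{i,1},\xi_{i,2}\}$. Let $Y$ denote the matrix with rows $y_i=(p_i-\mu)/\xi_i$.
> 3. *(Round one.)* Draw independent standard Gaussian matrices $G_1,\dots,G_t\in\mathbb R^{(k+h)\times n}$. Obtain $\mu$ and every $G_jY$.
> 4. Set $H:=\emptyset$. For $j=1,\dots,t$:
>    - From the columns of $G_j$ indexed by $H$ alone, choose $N\in\mathbb R^{k\times(k+h)}$ with orthonormal rows that maps these columns to zero. Let $G:=NG_j$.
>    - Add to $H$ every $i$ for which the projection of column $i$ of $G$ on the column space of $GY$ has norm at least $0.8\sqrt{\varepsilon k}$.
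>    - If $|H|>h$, report failure.
> 5. *(Round two.)* Read $p_i$ for $i\in H\cup\{1\}$. If their convex hull contains $\mu$, return a convex combination of at most $d+1$ of them that equals $\mu$. Otherwise report failure.

Line 3 takes one round because $Y^Tv=\sum_i(v_i/\xi_i)p_i-\big(\sum_iv_i/\xi_i\big)\mu$.

**Theorem 8.** Algorithm 2 uses $O\big((d\log 2d+\log n)\log^2 2d\big)$ sketches. On every input it returns a Caratheodory set with probability at least $0.9$, and otherwise reports failure.

*Proof.* See Appendix C. ∎

**Near-optimality.** Any randomized algorithm that returns exact weights $w$ supported on a proper subset needs more than $d$ sketches. To see this, let $P$ be standard Gaussian and let $V$ be the span of at most $d$ queries. Almost surely $P^T$ is injective on $V$, and given the answers, it is still standard Gaussian on $V^\perp$. So $P^T(w-\mathbf 1/n)\ne0$ almost surely.

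## 5 From Caratheodory to LMS Solvers

The LMS boosters of [10] replace a matrix by a weighted subset of its rows with the same covariance. Suppose that the rows come in $n$ blocks $A_1,\dots,A_n\in\mathbb R^{d\times d}$, such as mini-batches. A sketch now returns $\sum_iv_iA_i^TA_i$. A *block coreset* is a set $S$ with nonnegative weights such that $\sum_{i\in S}w_iA_i^TA_i=\sum_{i=1}^nA_i^TA_i$.

In both corollaries below, the coefficients $v_i$ come from an arbitrary finite set $F\supseteq\{0,1\}$, which may depend on $n$ and $d$.

**Corollary 9 (Covariance coresets).** Let $d\ge2$, $D=d(d+1)/2$ and $D+1\le s\le n/33^2$. The optimal number of sketches for deterministically finding a block coreset of size at most $s$ is $\Theta(rd^2(n/s)^{1/r})$ in $r\le\ln(n/s)$ rounds, and $\Theta(d^2\log(n/s))$ with unlimited rounds.

The authors of [10] suggest extending the fusion to approximate coresets. When the error is measured relative to the mean, this saves no sketches.

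**Corollary 10 (Approximate coresets).** Let $0\le\varepsilon<1$. Inequality (2) also holds for deterministic algorithms that only guarantee that $\operatorname{span}\{p_i:i\in S\}$ has a point within distance $\varepsilon\|\mu\|$ of $\mu$.

*Proof.* Both corollaries are proved in Appendix D. ∎

## 6 Conclusion and Future Work

Sums of nested clusters are, up to a constant factor, the best deterministic sketches for computing a Caratheodory set in any number of rounds. A larger saving requires randomization or other access to the input.

Three questions remain open. (a) Does Corollary 9 hold when each block is a single row? Our proof uses summands of full rank. (b) What is the optimal randomized trade-off? (c) What changes if queries may be arbitrary linear functions of the $nd$ entries of $P$?

## Appendix A. Densities

**Proof of Lemma 3.** Write $f(S)=\dim V[S]$ and $f'(S)=\dim V'[S]$, where $V\subseteq V'$. Since $V[A]\cap V'[B]=V[A\cap B]$, the quotient $V[A]/V[A\cap B]$ embeds in $V'[A\cup B]/V'[B]$. Thus

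$$f(A)-f(A\cap B)\le f'(A\cup B)-f'(B).\tag{3}$$

Let $S_0=\emptyset$. While $S_{a-1}\ne[n]$, choose $S_a\supsetneq S_{a-1}$ to maximize

$$\theta_a=\frac{f(S_a)-f(S_{a-1})}{|S_a\setminus S_{a-1}|}\in[0,1],$$

and put $x_i=\theta_a$ on $S_a\setminus S_{a-1}$. At step $a$, the ratio of the candidate $S_{a+1}$ is a weighted average of $\theta_a$ and $\theta_{a+1}$, so $\theta_{a+1}\le\theta_a$. Every level set is therefore one of the sets $S_a$. These satisfy $x(S_a)=f(S_a)$, which proves (b).

For (a), apply (3) with $V'=V$, $A=S\cap S_a$ and $B=S_{a-1}$. By the maximality of $\theta_a$,

$$f(S\cap S_a)-f(S\cap S_{a-1})\le\theta_a\,|S\cap(S_a\setminus S_{a-1})|.$$

Summing over $a$ gives (a).

For (c), suppose that $x_i>x_i'$ and put $\theta=x'_i$. Let $A=L(\theta)$ and $B=L'(\theta)$, so that $i\in A\setminus B$. By (a), (b) and (3),

$$\theta|A\setminus B|<x(A\setminus B)\le f(A)-f(A\cap B)\le f'(A\cup B)-f'(B)\le x'(A\setminus B)\le\theta|A\setminus B|,$$

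a contradiction. ∎

## Appendix B. Optimality of the Caratheodory Booster

### B.1 Proof of Lemma 6

**Above the threshold.** The sets $L'(\theta)$ for $\theta\ge\tau$ form a finite chain $B_1\subset\dots\subset B_t=L'(\tau)$. Choose subspaces $Z_1\subseteq\dots\subseteq Z_t$ with

$$V'[B_a]=V[B_a]\oplus Z_a.$$

This can be done inductively. Indeed, $Z_{a-1}\cap V=Z_{a-1}\cap V[B_{a-1}]=\{0\}$, so $Z_{a-1}$ extends to a complement of $V[B_a]$ in $V'[B_a]$.

Extend $\phi$ to $V\oplus Z_t$ by setting it to zero on $Z_t$. This gives (i). If $E\supseteq B_t$, then $(V\oplus Z_t)[E]=V[E]\oplus Z_t$, and so

$$\phi'\big((V\oplus Z_t)[E]\big)=\phi(V[E]).\tag{4}$$

**The remaining vectors.** Extend to $V'$ one vector at a time. Consider a step from $W$ to $W^+=W\oplus\operatorname{span}\{v\}$. For every $E\subseteq[n]$ with $W^+[E]\ne W[E]$, choose $u_E\in W$ such that $v+u_E\in W^+[E]$, and let

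$$U_E=\phi'(W[E])+\operatorname{span}\{b\}.$$

Choose $\phi'(v)$ so that $\phi'(v)+\phi'(u_E)\notin U_E$ whenever $U_E\ne\mathbb R^d$. This is possible because finitely many proper affine subspaces do not cover $\mathbb R^d$.

Suppose that $b$ lies in $\phi'(W^+[E])$ but not in $\phi'(W[E])$. The dimensions of these spaces differ by one, so $\phi'(W^+[E])=U_E$. This space contains $\phi'(v+u_E)$, so by our choice it equals $\mathbb R^d$.

Under the hypothesis of (ii), every intermediate image is a proper subspace. Hence $b$ cannot have entered at any of these steps, and (4) gives $b\in\phi(V[E])$.

**The potential.** By (i) and (1), every $\theta\ge\tau$ satisfies

$$\rho'(\theta)=\dim\phi(V[L'(\theta)])\le\rho(\theta/\lambda)+\sum_{i:\ \lambda x_i\le\theta<x_i'}x_i.$$

Integrate against $d\theta/\theta$ over $[\tau,\infty)$. The first term gives $\Gamma(\tau/\lambda)$. An index $i$ contributes only if $0<\lambda x_i<x_i'$, and then it contributes at most

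$$x_i\ln\frac{x_i'}{\lambda x_i}\le\frac{x_i'}{\lambda}-x_i\le\frac{x_i'-x_i}{\lambda}.$$

The differences $x_i'-x_i$ are nonnegative and sum to $k$. This proves (iii). ∎

### B.2 Proof of Theorem 7

Number the phases $1,\dots,H$, and let $K_h,\sigma_h,\tau_h$ be the values set in Line 3 for phase $h$. Let $V_h,L_h,\rho_h,\Gamma_h$ and $x^h$ refer to the state at the end of that phase. Index $0$ refers to the initial state. Each map extends the previous ones, so we write $\phi$ for all of them.

Put $D_h=L_h(\tau_h)$. Initially all densities equal $1/n\le\tau_0$, so $D_0=\emptyset$ and $\Gamma_0(\tau_0)=0$. Phase $h$ adds at most $K_h$ dimensions, and

$$\tau_h-\sigma_h=\frac{K_h\sigma_h}{m},\qquad \tau_h\ge2\sigma_h\ge2\tau_{h-1}.\tag{5}$$

**Claim 1 (The threshold grows slowly).** $\displaystyle\tau_H\le\frac{2ed}{n}\prod_j\Big(1+\frac{180k_j}{d}\Big)$.

*Proof.* Let $\Psi_h=m\ln\tau_h+\Gamma_h(\tau_h)$. Since $\rho_{h-1}>m$ on $[\tau_{h-1},\sigma_h)$,

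$$m\ln\sigma_h+\Gamma_{h-1}(\sigma_h)\le\Psi_{h-1}.$$

We also have $\Gamma_h(\tau_h)\le\Gamma_{h-1}(\sigma_h)+m$. For a heavy phase, this is Lemma 6(iii) with $\lambda=1+K_h/m$. For a light phase, apply Lemma 6(iii) with $\lambda=1$ to each round, and use $\Gamma_{h-1}(\tau_h)\le\Gamma_{h-1}(\sigma_h)$.

Therefore $\Psi_h\le\Psi_{h-1}+m+m\ln(1+K_h/m)$. As $\Gamma_H\ge0$,

$$\tau_H\le\tau_0\prod_{h=1}^H e\,(1+K_h/m).$$

It remains to pass from phases to rounds. A light phase contributes a factor $2e$. Unless it is the last phase, it is followed by a round that did not fit into it. The sum of $\min\{1,k_j/m\}$ over its own rounds and that next round is then at least $1$. In these sums, a round with $k_j\le m$ appears at most twice, and any other round at most once. So the number of light phases is at most

$$1+\sum_{k_j\le m}\frac{2k_j}{m}+|\{j:k_j>m\}|.$$

It follows that

$$\prod_h e(1+K_h/m)\le 2e\prod_{k_j\le m}(4e^2)^{k_j/m}\prod_{k_j>m}2e^2(1+k_j/m)\le2e\prod_j(1+30k_j/m).$$

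The last step uses $4e^2<30$ and the convexity of $y\mapsto(4e^2)^y$ on $[0,1]$. Substitute $m=d/6$ and $\tau_0=d/n$. ∎

**Claim 2 (Few indices cross later thresholds).** For $0\le h\le H$, we have $\big|\bigcup_{g>h}D_g\setminus D_h\big|\le2m/\tau_h$.

*Proof.* Let $i\in D_g\setminus D_h$ with $g>h$. Then $x_i^g-x_i^h>\tau_g-\tau_h$. The numbers $\tau_j-\tau_h$ for $j>h$ are positive and increasing, and densities never decrease. Hence

$$\sum_{j>h}\frac{x_i^j-x_i^{j-1}}{\tau_j-\tau_h}>1.$$

Sum over all such $i$. Using $\tau_h\le\sigma_j$ and (5), their number is at most

$$\sum_{j>h}\frac{K_j}{\tau_j-\sigma_j}=\sum_{j>h}\frac m{\sigma_j}\le\frac{2m}{\tau_h}.\qquad∎$$

**Claim 3 (Dense indices expose few directions).** For $1\le h\le H$, we have $\rho_h(\tau_h)\le3m$.

*Proof.* Every index in $D_h\setminus L_{h-1}(\sigma_h)$ gains more than $\tau_h-\sigma_h$ in density during phase $h$. By (5), there are at most $m/\sigma_h$ such indices. Inequality (1) gives

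$$\dim\phi(V_{h-1}[D_h])\le\rho_{h-1}(\sigma_h)+m\le2m.$$

In a heavy phase, the left side equals $\rho_h(\tau_h)$ by Lemma 6(i). A light phase adds at most $m$ dimensions to it. ∎

**Tracing the sum backwards.** By Claim 1 and the hypothesis of the theorem, $\tau_H|S|<2ed/33<m$. Define

$$E_h=S\cup\bigcup_{g\ge h}D_g\qquad(0\le h\le H).$$

For $h\ge1$, inequality (1) and Claims 2 and 3 give

$$\dim\phi(V_h[E_h])\le\rho_h(\tau_h)+\tau_h|E_h\setminus D_h|\le3m+\tau_h|S|+2m<6m=d.\tag{6}$$

Suppose that $b\in\phi(V_h[E_h])$ for some $h\ge1$. After each round of phase $h$, the level set at $\tau_h$ is contained in $D_h\subseteq E_h$, by Lemma 3(c). By (6), the vectors supported on $E_h$ at that time map to a proper subspace of $\mathbb R^d$. We may therefore apply Lemma 6(ii) to the rounds of the phase in reverse order. This yields

$$b\in\phi(V_{h-1}[E_h])\subseteq\phi(V_{h-1}[E_{h-1}]).$$

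So if $b\in\phi(V_H[S])$, then by induction $b\in\phi(V_0[E_0])$. But Claim 2 gives $|E_0|\le|S|+2m/\tau_0<3m/\tau_0=n/2$. Since $V_0=\operatorname{span}\{\mathbf 1\}$, we have $V_0[E_0]=\{0\}$, which contradicts $b\ne0$. Thus $b\notin\phi(V_H[S])$.

**Completing the input.** Let $Z$ be a complement of $V_H[S]$ in $\mathbb R^n[S]$. Then $Z\cap V_H=\{0\}$. Extend $\phi$ by zero on $Z$, and then arbitrarily to a linear map on $\mathbb R^n$. Let $p_i$ be the image of the $i$th standard basis vector. This input agrees with all the answers and has sum $\phi(\mathbf 1)=b$. Its points indexed by $S$ span $\phi(V_H[S])$, which does not contain $b$. ∎

### B.3 Proofs of Theorems 4 and 5

**Theorem 4.** Run the algorithm against Algorithm 1. The space $V$ grows at most $n-1$ times, so all the answers agree with a single input. Hence the algorithm halts, with some set $S$ of size at most $s$.

The dimension increment of a round is at most its number of sketches. So if (2) fails, Theorem 7 gives an input on which the algorithm receives the same answers and $S$ is incorrect. Therefore (2) holds for this run. ∎

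**Theorem 5, lower bound.** Let $N=n/s\ge33^2$ and $y=(N/33)^{1/r}$. If the algorithm uses $q$ sketches in at most $r$ rounds, then (2) and the AM–GM inequality give

$$q\ge\frac{rd}{180}\,(y-1).$$

Since $y-1\ge\ln y$ and $N/33\ge\sqrt N$, we get $q\ge(d/360)\ln N$ for every $r$. If $r\le\ln N$, then $y\ge\sqrt e$, and so $y-1\ge y/3\ge N^{1/r}/99$.

**Theorem 5, upper bound.** We count the sketches used by the booster [10]. Let $a=\lfloor s/(d+1)\rfloor$ and $c=\lceil(2N)^{1/r}\rceil$, so that $(d+1)ac^r\ge n$. Partition $[n]$ into at most $d+1$ clusters of size at most $ac^r$, and give each point weight $1/n$.

In round $j$, split every surviving cluster into at most $c$ parts of size at most $ac^{r-j}$, and obtain the sum of each part. Weights are constant within a part, so $\mu$ is a known convex combination of the means of the parts. Reduce this combination to at most $d+1$ parts by Caratheodory's Theorem, and spread each new weight evenly over its part.

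After $r$ rounds, at most $(d+1)a\le s$ points remain. The number of sketches is at most $r(d+1)c\le8rdN^{1/r}$. If $r>\ln N$, use only $\lfloor\ln N\rfloor$ rounds. ∎

## Appendix C. Randomized Caratheodory Set

**Proof of Theorem 8.** The algorithm uses at most $t(k+h)+h+2$ sketches, which is the stated bound. Line 5 verifies its output, so only the success probability needs proof. Throughout, $c_0>0$ denotes an absolute constant independent of $C$.

**Change of coordinates.** If every $p_i$ equals $\mu$, Line 5 succeeds. Otherwise we may ignore the indices with $p_i=\mu$ in the geometric argument, since they give zero rows of $Y$.

We use Lewis's theorem [8, 5]: finitely many nonzero vectors can be mapped, by a linear isomorphism of their span, to vectors $\alpha_iu_i$ with

$$\alpha_i>0,\qquad\|u_i\|=1,\qquad\sum_i\alpha_iu_iu_i^T=I.$$

Apply it to the vectors $p_i-\mu$. Leverages and the column space of $Y$ are unchanged, so we work in these coordinates. We have $\sum_i\alpha_iu_i=0$ and $\sum_i\alpha_i\le d$.

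For $a\in\{1,2\}$, define

$$T_a=\{i:\xi_{i,a}\le\beta\alpha_i\},\quad c_i=\max\{\alpha_i,1/\beta\},\quad M_a=\sum_{i\in T_a}c_iu_iu_i^T,\quad z_a=\sum_{i\in T_a}c_iu_i.$$

Since $c_i\Pr[i\in T_a]=\alpha_i$, we have $\mathbb EM_a=I$ and $\mathbb Ez_a=0$. Also, $T:=T_1\cup T_2=\{i:\|y_i\|\ge1/\beta\}$.

**Four events.** For large $C$, the following hold together with probability at least $0.95$.

(E1) $|T|\le200\beta d$ and $\max_i\|y_i\|\le200d$.

(E2) $\frac12I\preceq M_a\preceq\frac32I$ for $a=1,2$.

(E3) $\sum_{i\notin T}y_iy_i^T\preceq(3/\beta)I$.

(E4) $|u_i^TM_a^{-1}z_{3-a}|<1$ for $a=1,2$ and every $i\in T_a$.

The density of $\xi_i$ is at most $2$. So Markov's inequality and a union bound show that (E1) fails with probability at most $0.02$.

For (E2) and (E3), we use the following case of the matrix Bernstein inequality [14]. Let $X_i$ be independent positive semidefinite matrices of order at most $d$, each either deterministic or of norm at most $1/\beta$, with $\sum_i\mathbb EX_i\preceq2I$. Then $\|\sum_i(X_i-\mathbb EX_i)\|\le1/2$, except with probability $2de^{-c_0\beta}$.

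This applies directly to the summands of $M_a$. It also applies to $X_i=\beta y_iy_i^T\cdot 1_{i\notin T}$, because

$$\mathbb EX_i\preceq\beta\alpha_i^2\Big(\int_{\beta\alpha_i}^\infty\frac{2\,d\xi}{\xi^2}\Big)u_iu_i^T=2\alpha_iu_iu_i^T.$$

For (E4), condition on a set $T_a$ with $M_a\succeq\frac12I$ and $|T_a|\le200\beta d$. Then $\|M_a^{-1}u_i\|\le2$. The variable $u_i^TM_a^{-1}z_{3-a}$ is a sum of independent terms, with mean $0$ and variance at most $4/\beta$. Its nondeterministic terms are bounded by $2/\beta$. The scalar Bernstein inequality and a union bound give failure probability at most $400\beta de^{-c_0\beta}$, which is small for large $C$.

**The set $T$ surrounds the mean.** By the definitions of $M_a$ and $z_a$,

$$\sum_{a=1}^2\sum_{i\in T_a}c_i\big(1-u_i^TM_a^{-1}z_{3-a}\big)u_i=(z_1-z_2)+(z_2-z_1)=0.$$

The sum is nonempty by (E2), and its coefficients are positive by (E4). Each $u_i$ is a positive multiple of $p_i-\mu$. Hence $\mu\in\operatorname{conv}\{p_i:i\in T\}$, and it remains to show that $T\subseteq H$ at the end of Line 4.

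**One iteration finds the rows of high leverage.** Consider iteration $j$. Condition on the $\xi$'s, on $G_1,\dots,G_{j-1}$, and on the columns of $G_j$ indexed by $H$. The columns of $G$ in $H$ are zero, and the others are independent standard Gaussian vectors. In this paragraph, restrict $G$ and $Y$ to the indices outside $H$. This does not change $GY$.

Let $\Pi$ be the projection on the column space of $GY$. Write the $i$th standard basis vector as $a_i+a_i'$, where $a_i$ lies in the column space of $Y$ and $a_i'$ is orthogonal to it. The leverage of row $i$ is $\ell_i=\|a_i\|^2$, and the projection tested in Line 4 equals

$$Ga_i+\Pi Ga_i'.$$

The vector $Ga_i'$ is independent of $GY$, and $\Pi$ has rank at most $d$. By Gaussian norm concentration, except with probability $3ne^{-c_0\varepsilon k}$, every $i$ satisfies

$$0.9\sqrt{\ell_ik}\le\|Ga_i\|\le1.1\sqrt{\ell_ik},\qquad\|\Pi Ga_i'\|\le0.1\sqrt{\varepsilon k}.$$

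Then the test accepts every row with $\ell_i\ge\varepsilon$, and only rows with $\ell_i\ge\varepsilon/3$. Leverages sum to at most $d$, so at most $3d/\varepsilon$ rows are added. For large $C$, this holds in all $t$ iterations with probability at least $0.95$. In that case $|H|\le h$ throughout.

**The iterations exhaust $T$.** We claim that before iteration $j$, every row outside $H$ has norm at most $R=200d/2^{j-1}$. For $j=1$ this is (E1).

Suppose that it holds for some $j\le t$. The choice of $t$ gives $R>1/\beta$. By (E2), $\sum_{i\in T}u_iu_i^T\preceq\beta(M_1+M_2)\preceq3\beta I$. Together with (E3),

$$\sum_{i\notin H}y_iy_i^T\preceq\big(3\beta R^2+3/\beta\big)I\preceq6\beta R^2I.$$

A remaining row of norm at least $R/2$ thus has leverage at least $(R^2/4)/(6\beta R^2)=\varepsilon$, and is added to $H$. So after iteration $j$, all remaining rows have norm less than $R/2$.

After iteration $t$, they have norm less than $200d/2^t\le1/\beta$. Hence $T\subseteq H$, and Line 5 succeeds. The total failure probability is at most $0.1$. ∎

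## Appendix D. From Caratheodory to LMS Solvers

Fix all the choices made in Algorithm 1, so that its state depends only on the strictly increasing chain of spaces $V$. With coefficients in $F$, there are finitely many such chains. For each chain and each set $S$ satisfying the hypothesis of Theorem 7, fix one input given by that theorem. This gives a finite family of *hard pairs* $(P,S)$ that does not depend on the algorithm.

**Proof of Corollary 9.** For the upper bound, apply Theorem 5 to the points $A_i^TA_i\in\mathbb R^D$. The booster uses only the coefficients $0$ and $1$.

For the lower bound, run Algorithm 1 in dimension $D-1$, identified with the symmetric $d\times d$ matrices of trace zero. Choose $\delta>0$ such that $I+\delta p_i$ is positive definite for every point of every hard pair. Answer each sketch $v$ by

$$\Big(\sum_iv_i\Big)I+\delta\,\phi(v).$$

Consider an algorithm that always stays within a budget of sketches and rounds, and stop it if it tries to exceed that budget, taking $S=\emptyset$ in that case. Suppose that the budget is too small for (2) to hold with $D-1$ in place of $d$. The hard pair with $S=\emptyset$ shows that the answers agree with the valid input $A_i=(I+\delta p_i)^{1/2}$. So the algorithm in fact stays within its budget and returns a set $S$ of size at most $s$.

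Now take the hard pair $(P,S)$ for this set, and its blocks $A_i=(I+\delta p_i)^{1/2}$. They also agree with all the answers. If $\sum_{i\in S}w_iA_i^TA_i=\sum_iA_i^TA_i$, then taking trace-zero parts gives $\sum_{i\in S}w_ip_i=b$, a contradiction.

Thus the budget must allow (2) with $D-1=\Theta(d^2)$ in place of $d$. The calculation in Appendix B.3 completes the proof. ∎

**Proof of Corollary 10.** For each hard pair, choose $y\in\mathbb R^d$ with $y^Tb=1$ and $y^Tp_i=0$ for all $i\in S$. Let $\Lambda=\operatorname{diag}(1,M,\dots,M)$. As $M\to\infty$, we have $\|\Lambda^{-1}y\|\to1$. Fix $M$ such that $1/\|\Lambda^{-1}y\|>\varepsilon$ for all the hard pairs, and answer each sketch $v$ by $\Lambda\phi(v)$.

As in the proof of Theorem 4, the algorithm halts with some set $S$. If (2) fails, the answers agree with the points $\Lambda p_i$ of a hard pair $(P,S)$. Their sum is $\Lambda b=b$, and those indexed by $S$ are orthogonal to $\Lambda^{-1}y$. The distance from $b$ to their span is therefore at least $1/\|\Lambda^{-1}y\|>\varepsilon\|b\|$. Dividing by $n$ contradicts the guarantee of the algorithm. ∎
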